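# Universal Polar Codes: A Short Proof for Less Noisy Channels and a Counterexample for More Capable Ones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sutter and Renes state two main theorems on the universality of polar codes under successive cancellation decoding. One says that the low-entropy set of a discrete memoryless channel is contained in that of every less noisy channel. We prove it at full strength in one paragraph, directly from the definition. The other asserts the same inclusion, up to $o(n)$ indices, for more capable channels when the input distribution maximizes $I(X;Y)-I(X;Z)$. We show that this assertion is false, using two symmetric binary-input channels and calculations that can be checked by hand. We also locate the faulty step and prove an entropy inequality that does follow from its hypotheses.

---

A polar code [2] is specified by the set of indices that a successive cancellation (SC) decoder can recover reliably. If the set for a channel $\mathsf V$ lies inside the set for a channel $\mathsf W$, then a code designed for $\mathsf V$ also works over $\mathsf W$, provided the decoder knows the actual channel. Sutter and Renes [1] give two sufficient conditions for such an inclusion. Write $Y$ and $Z$ for the outputs of $\mathsf W$ and $\mathsf V$, and $n$ for the blocklength.

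**(LN)** If $\mathsf W$ is less noisy than $\mathsf V$, the inclusion holds exactly, for every input distribution, blocklength and entropy threshold [1, Theorem 10 and Corollary 11].

**(MC)** If $\mathsf W$ is more capable than $\mathsf V$ and $P_X$ maximizes $I(X;Y)-I(X;Z)$, the inclusion holds up to $o(n)$ indices, for thresholds $O(2^{-n^\beta})$ with $\beta<\frac12$ [1, Theorem 7 and Corollary 9].

This article gives a shorter proof of (LN), which uses no auxiliary result and no property of the polar transform. We cannot do the same for (MC), because it is false. For an explicit pair of channels satisfying its hypotheses, a positive fraction of the indices violate the inclusion.

*Previous work.*— The proof of (LN) in [1] first shows that the less noisy relation passes to product channels, by a chain-rule computation credited there to Nair. It then applies a conditional form of that relation. A shorter treatment of the product property appears in [4, Section 6]. Şaşoğlu and Wang [3, Appendix A] obtained (LN) independently for uniform inputs. They show that each of the two polarization steps preserves the relation, and then recurse.

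All these arguments exchange one channel output for another, a device that goes back at least to Csiszár and Körner [5]. We use it too and claim no novelty for it. Our simplification is to apply it directly to the entropy that defines the code. The product theorem, the chain-rule expansions, the synthesized channels and the recursion over the polarization tree then all drop out.

Hassani, Korada and Urbanke [6] showed that the inclusion fails for an erasure channel and a binary symmetric channel of equal capacity. This does not contradict (MC), because their uniform input does not maximize $I(X;Y)-I(X;Z)$. Indeed, (MC) is restated next to their result in [7, Proposition 2.3], and we know of no earlier refutation. Ozel and Ulukus [8, Section 5.3] found symmetric pairs that satisfy the hypotheses of (MC) with uniform input but are not ordered by the less noisy relation. Our example takes a pair of their form and mixes both members with a common third channel. The last step of our analysis is the counting argument of [6, Theorem 5] and [7, Theorem 3.4].

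*Structure.*— Section I fixes notation. Section II proves (LN) and Section III refutes (MC). Section IV explains where the argument for (MC) breaks down and what can be retained.

## I. Preliminaries

All alphabets are finite, $\log$ has base 2, and $H_b$ is the binary entropy function. We write $[n]=\{1,\dots,n\}$, $x^j=(x_1,\dots,x_j)$, $x_j^n=(x_j,\dots,x_n)$ and $x[\mathcal F]=(x_i)_{i\in\mathcal F}$.

Let $\mathsf W:\mathcal X\to\mathcal Y$ and $\mathsf V:\mathcal X\to\mathcal Z$ be discrete memoryless channels (DMCs), with outputs $Y^n$ and $Z^n$ on input $X^n$. Our statements depend only on the separate laws of $(X^n,Y^n)$ and $(X^n,Z^n)$. We may therefore take the joint law to be

$$
P_{X^n}(x^n)\prod_{j=1}^n \mathsf W(y_j|x_j)\,\mathsf V(z_j|x_j). \tag{1}
$$

For polar coding, $X^n$ consists of i.i.d. bits, $n=2^k$, and $U^n=G_nX^n$ over $\mathbb F_2$, where

$$
G_n=\begin{pmatrix}1&1\\0&1\end{pmatrix}^{\otimes k}.
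$$

The *low-entropy set* with threshold $\epsilon\in(0,1)$ is

$$
\mathcal D^n_\epsilon(X|Y)=\{i\in[n]: H(U_i|U^{i-1},Y^n)\le\epsilon\},
$$

and $\mathcal D^n_\epsilon(X|Z)$ is defined likewise. An SC decoder is given the bits outside the chosen index set. It estimates each remaining bit from the outputs and the preceding bits.

**Definition 1** ([9]). We call $\mathsf W$

- *more capable* than $\mathsf V$, written $\mathsf W\gg\mathsf V$, if $I(X;Y)\ge I(X;Z)$ for every $P_X$;
- *less noisy* than $\mathsf V$, written $\mathsf W\succeq\mathsf V$, if $I(A;Y)\ge I(A;Z)$, or equivalently $H(A|Y)\le H(A|Z)$, for every law of the form $P_{A,X}(a,x)\mathsf W(y|x)\mathsf V(z|x)$.

Sections III and IV use the polarization theorem in the following form. Section II does not need it.

**Proposition 1** ([10, Theorems 1 and 2, Proposition 2], [11]). *Let $X$ be binary, let $0<\beta<\frac12$, and suppose that $2^{-n^\beta}\le\epsilon_n\le\frac12$ for all large $n=2^k$. Then*

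$$
|\mathcal D^n_{\epsilon_n}(X|Y)|=n\bigl(1-H(X|Y)\bigr)+o(n).
$$

The transform in [10] includes a bit reversal. This only permutes the i.i.d. input pairs and changes none of the entropies.

## II. Universality for Less Noisy Channels

**Theorem 2.** *Let $\mathsf W\succeq\mathsf V$ be DMCs, let $X^n$ have any distribution, and let $A$ and $B$ be functions of $X^n$. Then*

$$
H(A|B,Y^n)\le H(A|B,Z^n).
$$

*In particular, $\mathcal D^n_\epsilon(X|Z)\subseteq\mathcal D^n_\epsilon(X|Y)$ for every $P_X$, every $\epsilon\in(0,1)$ and every $n=2^k$.*

*Proof.* For $j\in[n]$ let $S_j=(B,Y^{j-1},Z_{j+1}^n)$. Neither $A$ nor $S_j$ involves the outputs at position $j$. Hence, by (1), the law of $(A,X_j,Y_j,Z_j)$ given $S_j=s$ has the form $P(a,x|s)\mathsf W(y|x)\mathsf V(z|x)$. Applying Definition 1 to this law and averaging over $s$ gives $H(A|S_j,Y_j)\le H(A|S_j,Z_j)$, that is,

$$
H(A|B,Y^{j},Z_{j+1}^n)\le H(A|B,Y^{j-1},Z_{j}^n). \tag{2}
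$$

For $j=n,\dots,1$ these inequalities form a chain from $H(A|B,Y^n)$ to $H(A|B,Z^n)$. The inclusion is the case $A=U_i$, $B=U^{i-1}$. ∎

This is the complete proof of (LN).

## III. Non-Universality for More Capable Channels

By the *binary symmetric channel of strength $\theta$* we mean the one with crossover probability $(1-\theta)/2$. Each of our two channels draws $\theta$ independently of its input, sends the input through the channel of that strength, and outputs $\theta$ together with the received bit. The strengths are distributed as follows.

| | $\theta=4/5$ | $\theta=1/2$ | $\theta=0$ |
|---|---|---|---|
| $\mathsf W$ | $10/11$ | $1/11$ | $0$ |
| $\mathsf V$ | $15/16$ | $0$ | $1/16$ |

We first check the hypotheses of (MC).

**Proposition 3.** *For these channels $\mathsf W\gg\mathsf V$, and the uniform distribution is the unique maximizer of $I(X;Y)-I(X;Z)$.*

*Proof.* Let $t=P_X(0)-P_X(1)$. The mutual information across the channel of strength $\theta$ and its derivative are

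$$
J_\theta(t)=H_b\Bigl(\frac{1-\theta t}2\Bigr)-H_b\Bigl(\frac{1-\theta}2\Bigr),\qquad J_\theta'(t)=-\frac{\theta\operatorname{artanh}(\theta t)}{\ln2}.
$$

Since the strength is revealed and $J_0=0$,

$$
f(t):=I(X;Y)-I(X;Z)=\frac1{11}J_{1/2}(t)-\frac5{176}J_{4/5}(t).
$$

The identity $2\operatorname{artanh}x=\operatorname{artanh}\frac{2x}{1+x^2}$ gives, for $0<t<1$,

$$
-(44\ln 2)\,f'(t)=2\operatorname{artanh}\frac t2-\operatorname{artanh}\frac{4t}5=\operatorname{artanh}\frac{4t}{4+t^2}-\operatorname{artanh}\frac{4t}5>0.
$$

Thus $f$ is strictly decreasing on $[0,1]$. It is also even, and $f(1)=0$. Hence $f\ge0$ on $[-1,1]$, with its only maximum at $t=0$. ∎

For the rest of this section the input is uniform. We next exhibit an index at which $\mathsf W$ is strictly worse than $\mathsf V$.

**Proposition 4.** *For these channels, with $m=2^{11}$ and blocklength $2m$,*

$$
\gamma:=H(U_{m+1}|U^m,Y^{2m})-H(U_{m+1}|U^m,Z^{2m})>0.
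$$

*Proof.* We use moments of the posterior bias, a standard tool in density evolution [12, Chapter 4]. For a bit $A$ and an observation $S$, let $d=\mathbb E[(-1)^A|S]$ be the bias and put $\chi(A|S)=\mathbb E[d^2]$. In the expansion

$$
1-H_b\Bigl(\frac{1-d}2\Bigr)=\sum_{r\ge1}\frac{d^{2r}}{2r(2r-1)\ln2},
$$

the coefficients are positive and sum to $1$, and the first exceeds $\frac12$. Therefore

$$
\tfrac12\chi(A|S)\le1-H(A|S)\le\chi(A|S). \tag{3}
$$

Consider first two channel uses, and set

$$
\chi_Y=\chi(X_2|X_1\oplus X_2,Y_1,Y_2),\qquad \chi_Z=\chi(X_2|X_1\oplus X_2,Z_1,Z_2).
$$

The bit $X_1\oplus X_2$ is independent of $X_2$ and of the channel noise. Adding it to the first received bit leaves the observer with two copies of $X_2$, corrupted independently, with known strengths $a$ and $b$. The copies agree with probability $\frac{1+ab}2$, and then $d=\pm\frac{a+b}{1+ab}$. Otherwise $d=\pm\frac{a-b}{1-ab}$. So

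$$
1-\mathbb E[d^2|a,b]=1-\frac{(a+b)^2}{2(1+ab)}-\frac{(a-b)^2}{2(1-ab)}=\frac{(1-a^2)(1-b^2)}{1-a^2b^2}.
$$

Averaging over the two strengths gives

$$
\begin{aligned}
1-\chi_Y&=\frac1{121}\Bigl(100\cdot\frac9{41}+20\cdot\frac9{28}+\frac35\Bigr)=\frac{41586}{173635},\\
1-\chi_Z&=\frac1{256}\Bigl(225\cdot\frac9{41}+30\cdot\frac9{25}+1\Bigr)=\frac{49}{205}=\frac{41503}{173635}.
\end{aligned}
$$

Thus $\chi_Z/\chi_Y=1+\frac{83}{132049}$. Since $83m>132049$, Bernoulli's inequality yields $\chi_Z^m>2\chi_Y^m$.

Now take blocklength $2m$, for which

$$
G_{2m}=\begin{pmatrix}G_m&G_m\\0&G_m\end{pmatrix}.
$$

The matrix $G_m$ is invertible and its first row consists of ones. Hence $U^m$ is in bijection with $(X_j\oplus X_{m+j})_{j\in[m]}$, while $U_{m+1}=X_{m+1}\oplus\dots\oplus X_{2m}$. The position pairs $(j,m+j)$ are $m$ independent copies of the two-use experiment. The bias of $U_{m+1}$ is therefore a product of $m$ independent biases, and

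$$
\chi(U_{m+1}|U^m,Y^{2m})=\chi_Y^m,\qquad \chi(U_{m+1}|U^m,Z^{2m})=\chi_Z^m.
$$

By (3), $\gamma\ge\frac12\chi_Z^m-\chi_Y^m>0$. ∎

Further polarization turns this one index into a positive fraction of all indices.

**Theorem 5.** *Let $\mathsf W$ and $\mathsf V$ be the channels above, with uniform input. Let $0<\beta<\frac12$ and $2^{-n^\beta}\le\epsilon_n\le\frac12$. Then, as $n=2^k\to\infty$,*

$$
\bigl|\mathcal D^n_{\epsilon_n}(X|Z)\setminus\mathcal D^n_{\epsilon_n}(X|Y)\bigr|\ge\bigl|\mathcal D^n_{\epsilon_n}(X|Z)\setminus\mathcal D^n_{1/2}(X|Y)\bigr|\ge\frac{\gamma}{2m}\,n-o(n).
$$

*Proof.* The first inequality holds because $\epsilon_n\le\frac12$. For the second, let $n=2mN$ and write $X^n$ row by row as a $2m\times N$ matrix $\mathbf X$. Since $G_n=G_{2m}\otimes G_N$, the vector $U^n$ is the matrix $G_{2m}\mathbf XG_N^{\mathsf T}$ read row by row.

For $c\in[N]$, let $\tilde X_c$ be entry $m+1$ in column $c$ of $G_{2m}\mathbf X$. Let $\tilde Y_c$ consist of the $m$ entries above it and the $\mathsf W$-outputs for column $c$ of $\mathbf X$. Define $\tilde Z_c$ in the same way using $\mathsf V$. These triples are i.i.d., and $H(\tilde X|\tilde Y)-H(\tilde X|\tilde Z)=\gamma$.

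Row $m+1$ of $U^n$ is $G_N\tilde X^N$, and the earlier rows are in bijection with the first $m$ rows of $G_{2m}\mathbf X$. Consequently, for every $i\in[N]$ and every $\epsilon$,

$$
mN+i\in\mathcal D^n_\epsilon(X|Y)\iff i\in\mathcal D^N_\epsilon(\tilde X|\tilde Y),
$$

and likewise for $Z$. Counting only the indices in row $m+1$, we get

$$
\bigl|\mathcal D^n_{\epsilon_n}(X|Z)\setminus\mathcal D^n_{1/2}(X|Y)\bigr|\ge|\mathcal D^N_{\epsilon_n}(\tilde X|\tilde Z)|-|\mathcal D^N_{1/2}(\tilde X|\tilde Y)|=\gamma N+o(N).
$$

The equality is Proposition 1. It applies because $\epsilon_n\ge2^{-N^{\beta'}}$ for any fixed $\beta'\in(\beta,\frac12)$ and all large $N$. ∎

Proposition 3 and Theorem 5, with $\epsilon_n=2^{-n^\beta}$, contradict [1, Corollary 9]. They also contradict [1, Theorem 7], which is the same assertion written for the complementary sets.

Nor can the code be repaired by changing $o(n)$ indices. For large $n$, the changed set still contains an index $i$ with $H(U_i|U^{i-1},Y^n)>\frac12$. To decode the block correctly, the SC decoder must guess $U_i$ correctly from $(U^{i-1},Y^n)$. Since $H_b(\frac1{10})<\frac12$, Fano's inequality shows that its block error probability over $\mathsf W$, averaged over the frozen bits, exceeds $\frac1{10}$.

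## IV. What Remains for More Capable Sources

Under the hypotheses of (MC), the exchange (2) still compares entropies, provided no further bits appear in the conditioning.

**Proposition 6.** *Let $\mathsf W\gg\mathsf V$, and let $X^n$ be i.i.d. with a law $P_X$ at which $I(X;Y)-I(X;Z)$ attains its maximum $\Delta$. Then every function $B$ of $X^n$ satisfies*

$$
0\le H(B|Z^n)-H(B|Y^n)\le n\Delta.
$$

*Proof.* Take $A=X^n$ and define $S_j$ as in the proof of Theorem 2. By (1), the right side of (2) minus the left side equals

$$
I(X_j;Y_j|S_j)-I(X_j;Z_j|S_j).
$$

This is an average of values of $I(X;Y)-I(X;Z)$ over input laws, so it lies in $[0,\Delta]$. Summing over $j$ gives

$$
0\le H(X^n|B,Z^n)-H(X^n|B,Y^n)\le n\Delta.
$$

The claim follows by subtracting this difference from $H(X^n|Z^n)-H(X^n|Y^n)=n\Delta$. ∎

Let $X$ be binary, let $\epsilon=2^{-n^\beta}$ with $0<\beta<\frac12$, and put $\mathcal F=[n]\setminus\mathcal D^n_\epsilon(X|Y)$. Propositions 6 and 1 give

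$$
H(U[\mathcal F]\,|Z^n)\ge H(U[\mathcal F]\,|Y^n)\ge\sum_{i\in\mathcal F}H(U_i|U^{i-1},Y^n)\ge nH(X|Y)-n\epsilon=|\mathcal F|-o(n). \tag{4}
$$

This recovers the last displayed formula in the proof of [1, Theorem 7], without the wiretap coding scheme and the secrecy capacity theorem used there.

The error in that proof is the inference from (4) to the inclusion. Expanding the left side of (4) by the chain rule conditions each $U_i$ on $Z^n$ and the earlier bits *in $\mathcal F$* only. The set $\mathcal D^n_\epsilon(X|Z)$ conditions on *all* earlier bits. Theorem 5 shows that the additional bits matter for linearly many $i$.

A common code for both sources does exist if several polar blocks may be linked. This is the chaining method of Hassani and Urbanke [13], adapted to sources by Ye and Barg [14]. We include the argument for completeness.

**Proposition 7.** *Let $X$ be binary with $H(X|Y)\le H(X|Z)$, and let $0<\beta<\frac12$. For the lengths $n=k2^k$ there is a compressor of rate $H(X|Z)+o(1)$ whose output allows blockwise SC decoding of $X^n$ from either $Y^n$ or $Z^n$. The error probability is $O(2^{-n^\beta})$, and encoding and decoding take $O(n\log n)$ operations.*

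*Proof.* Use $k$ blocks of length $N=2^k$ and the threshold $\epsilon=2^{-N^{\beta'}}$, where $\beta<\beta'<\frac12$. Let $a_r$ and $b_r$ be the transformed bits of block $r$ outside $\mathcal D^N_\epsilon(X|Y)$ and outside $\mathcal D^N_\epsilon(X|Z)$, respectively. By Proposition 1 we can pad them with zeros to a common length $NH(X|Z)+o(N)$. Store the $k+1$ strings

$$
a_1,\quad b_1\oplus a_2,\quad\dots,\quad b_{k-1}\oplus a_k,\quad b_k.
$$

This gives the stated rate.

A decoder holding $Y^n$ recovers block 1 from $a_1$, computes $b_1$, obtains $a_2$, and continues forwards. A decoder holding $Z^n$ starts from $b_k$ and works backwards. Since $\min(p,1-p)\le H_b(p)$, each bit decision based on the true preceding bits fails with probability at most $\epsilon$. The total error probability is thus at most $n\epsilon=O(2^{-n^\beta})$. Each block costs $O(N\log N)$ operations [10]. ∎

Proposition 7 provides the asymptotic rate, complexity and error decay for which (MC) was intended in source coding. The resulting code is, however, no longer a single polar block with an adjusted index set.

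## V. Discussion

The two channel relations control different quantities. Put

$$
\delta_i=H(U_i|U^{i-1},Z^n)-H(U_i|U^{i-1},Y^n).
$$

For less noisy channels, Theorem 2 shows that every $\delta_i$ is nonnegative. Under the hypotheses of (MC), Proposition 6 with $B=U^r$ shows that all initial sums $\delta_1+\dots+\delta_r$ and all final sums $\delta_{r+1}+\dots+\delta_n$ are nonnegative. SC decoding depends on the individual terms, and by Theorem 5 a positive fraction of them can be negative.

Our lower bound on that fraction is extremely small, because the channels and the index were chosen to keep the verification short. We have not determined how large the fraction can be under the hypotheses of (MC).

## References

[1] D. Sutter and J. M. Renes, "Universal polar codes for more capable and less noisy channels and sources," arXiv:1312.5990 (2013).

[2] E. Arıkan, "Channel polarization: A method for constructing capacity-achieving codes for symmetric binary-input memoryless channels," IEEE Trans. Inf. Theory **55**, 3051–3073 (2009).

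[3] E. Şaşoğlu and L. Wang, "Universal polarization," arXiv:1307.7495 (2013).

[4] Y. Polyanskiy and Y. Wu, "Strong data-processing inequalities for channels and Bayesian networks," arXiv:1508.06025 (2015).

[5] I. Csiszár and J. Körner, "Broadcast channels with confidential messages," IEEE Trans. Inf. Theory **24**, 339–348 (1978).

[6] S. H. Hassani, S. B. Korada and R. Urbanke, "The compound capacity of polar codes," Proc. 47th Allerton Conference (2009), arXiv:0907.3291.

[7] J. M. Renes, D. Sutter and S. H. Hassani, "Alignment of polarized sets," arXiv:1411.7925 (2014).

[8] O. Ozel and S. Ulukus, "Wiretap channels: Implications of the more capable condition and cyclic shift symmetry," arXiv:1110.4613 (2011).

[9] J. Körner and K. Marton, "Comparison of two noisy channels," in *Topics in Information Theory* (North-Holland, 1977), 411–423.

[10] E. Arıkan, "Source polarization," Proc. IEEE ISIT, 899–903 (2010), arXiv:1001.3087.

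[11] E. Arıkan and E. Telatar, "On the rate of channel polarization," Proc. IEEE ISIT, 1493–1495 (2009).

[12] T. Richardson and R. Urbanke, *Modern Coding Theory* (Cambridge University Press, 2008).

[13] S. H. Hassani and R. Urbanke, "Universal polar codes," arXiv:1307.7223 (2013).

[14] M. Ye and A. Barg, "Universal source polarization and an application to a multi-user problem," arXiv:1408.6824 (2014).
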